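# TBundler: Near-Linear Approximate TSketch Search after Polynomial Preprocessing, and a Sharp √3 Threshold for Bucket Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

A time series of length $N$ can be given to a transformer as $K$ tokens, the $i$th being the subsequence nearest to the $i$th of $K$ fixed prototypes. Zuo et al. call these tokens TSketches and aim to find them in $O(N\log K)$ time. However, their search can be arbitrarily inaccurate on worst-case inputs. Known constant-factor methods for high-dimensional data have polynomial overhead when $N\approx K$.

We remove this overhead for the Euclidean distance, allowing polynomial-time preprocessing of the prototypes and assuming that nonzero distances lie in $[1,\Phi]$. Fix $\varepsilon,\rho>0$.

1. For every prototype set and every series, our randomized index TBundler finds, with high probability, a $(\sqrt3+\varepsilon)$-approximate best match for all but $\rho K$ prototypes. It takes $(N+K)\operatorname{polylog}(NK\Phi)$ time, whatever the subsequence length.
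2. The factor $\sqrt3$ is optimal among bucket schemes, in which subsequences enter polylogarithmically many buckets and prototypes read polylogarithmically many buckets fixed in advance. Below $\sqrt3$, the worst-case recall of such schemes tends to zero.
3. When polynomially many series are processed together, every prototype receives a $(1+\sqrt2+\varepsilon)$-approximate match with high probability, in amortized time $(N+K^{1+\varepsilon})\operatorname{polylog}(NK\Phi)$.

## 1 Introduction

Many time series models describe a series by its best matches to a fixed collection of patterns. The shapelet transform [16] keeps the distances of these matches. The TSketch framework of Zuo et al. [22] keeps the matching subsequences and uses them as transformer tokens. Either way, every series must be searched once for each of $K$ prototypes, which costs about $NK$ operations even with fast convolution [21].

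Zuo et al. observe that the prototypes are the natural objects to index, since they stay fixed while the series change. Their TSketcher routes each subsequence to its nearest prototype, fills empty candidate sets from nearby prototypes, and searches each set. This raises a basic question: *can an index on the prototypes deliver provably good matches in near-linear time, on arbitrary data?*

**Challenges:** Two difficulties stand in the way.

① *Nearness is not mutual.* A prototype's best match may be routed to another prototype. The recall analysis in [22] assumes independent Gaussian or Gaussian-mixture data and has a dimension-dependent constant. Without such assumptions, almost all tokens can be arbitrarily poor (Example 1).

② *Fast nearest neighbor indexes answer the opposite query.* With polynomial space, one can find an approximately nearest prototype for a subsequence in polylogarithmic time [12, 15]. However, the subsequence may be close to many prototypes, and which of them need it depends on the rest of the series. Indexing each series instead costs $K^{1+1/(2c^2-1)+o(1)}$ for factor $c$ when $N\approx K$ [4].

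**Our approach:** We partition all possible close pairs of a prototype and a subsequence into *bundles*. Any subsequence in a bundle is a good match for almost all of that bundle's prototypes. A few random *delegates* can therefore search on behalf of the others. A greedy construction ensures that each prototype joins few bundles and each subsequence reaches few delegates.

**Table 1:** Worst-case guarantees for $N\approx K$. The last two rows use polynomial preprocessing.

| Method | Factor | Prototypes served | Time per series |
|---|---|---|---|
| Direct search [21] | $1$ | all | $\tilde O(K^2)$ |
| TSketcher [22] | unbounded | – | $\tilde O(K)$ if tree queries are logarithmic |
| Hashing [4] | $c$ | all | $K^{1+1/(2c^2-1)+o(1)}$ |
| Theorem 3.2 | $\sqrt3+\varepsilon$ | fraction $1-\rho$ | $\tilde O(K)$ |
| Theorem 3.3 | $1+\sqrt2+\varepsilon$ | all | $\tilde O(K^{1+\varepsilon})$, amortized |

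This paper makes three contributions.

- We give a search algorithm with constant approximation factor, recall $1-\rho$ and polylogarithmic overhead on worst-case data of any dimension (Theorem 3.2). To our knowledge, it is the first.
- We show that its factor $\sqrt3$ is optimal for bucket schemes of polylogarithmic width (Theorem 4.2). This is a limit on that architecture, not a time lower bound for arbitrary algorithms.
- We show that all prototypes can be served in almost-linear amortized time on a polynomially large dataset (Theorem 3.3).

The results are asymptotic. The preprocessing exponents and the powers of logarithms depend on $\varepsilon$ and are large.

**Organization.** Section 2 fixes the model. Section 3 develops the algorithms, and Section 4 proves the lower bound. Section 5 discusses earlier work, and Section 6 lists open questions.

## 2 Background

**Series and prototypes.** The prototype set $\mathcal P$ consists of $K\ge2$ vectors in $\mathbb R^m$. A series $X$ has length $N\ge m$, and $\mathcal T$ is the collection of its contiguous subsequences of length $m$. We write
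$$\operatorname{opt}(P)=\min_{T\in\mathcal T}\|P-T\|.$$
We assume that every distance $\|P-T\|$ is zero or lies in $[1,\Phi]$, where $\Phi\ge2$. For integer entries in $[-W,W]$, one can take $\Phi=2W\sqrt m$. The index is built knowing $N$ and $\Phi$.

We count real arithmetic operations, roundings and random samples at unit cost. The input is chosen independently of the index's random choices. Hidden constants may depend on $\varepsilon$ or $c$. We write $\log$ for the binary logarithm and $H_n=\sum_{l\le n}1/l$.

### 2.1 Random projections of subsequences

We use the Johnson–Lindenstrauss lemma [13, 12]. Given $n$ vectors, a suitably scaled Gaussian matrix $G$ with $O(\eta^{-2}\log(n/\delta))$ rows preserves all their norms within a factor $1\pm\eta$, with probability at least $1-\delta$.

Applying one row of $G$ to every $T\in\mathcal T$ is a convolution. It therefore takes $O(N\log N)$ time, independently of $m$ [11].

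### 2.2 Bucket schemes

**Definition 1.** ***(Bucket scheme)*** A *bucket scheme of width $t$* for $\mathcal P$ works as follows.

1. Before the input is seen, each prototype is given at most $t$ buckets to read, possibly at random.
2. Each subsequence is placed in at most $t$ buckets, by an arbitrary procedure.
3. Each prototype is compared with the contents of each of its buckets, using at most $t(N+K)$ comparisons in total. It returns one of those subsequences, or the first subsequence of $X$ if there is none.

The routing and searching steps of TSketcher have this form, as do ordinary locality-sensitive hash tables. TSketcher's populating step is not covered, because it chooses a bucket after seeing the input. That step does not repair the following failure.

**Example 1.** Let the prototypes be the unit vectors $e_1,\dots,e_K$, and let the points to be routed be $100e_1,\dots,100e_K$ and $0.1e_1$. No candidate set is empty. For each $i\ge2$, TSketcher returns $100e_i$, at distance $99$, although $\operatorname{opt}(e_i)<1.01$. Increasing the number $100$ makes the ratio unbounded.

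**Problem statement.** Preprocess $\mathcal P$ so that, given $X$, one can quickly output the position of a subsequence $s(P)\in\mathcal T$ for each prototype. We say that $P$ is *$c$-served* if $\|P-s(P)\|\le c\cdot\operatorname{opt}(P)$. The *$c$-recall* is the fraction of prototypes that are $c$-served. □

## 3 Time Series Bundler (TBundler)

TBundler has an offline part, which forms bundles, and an online part, which routes subsequences to delegates. Section 3.3 reuses its routing tables to process whole datasets.

### 3.1 Bundling Near Pairs

Let $A$ be a collection of $K$ prototypes and $U$ a finite set of possible input points in a Euclidean space. Call $(Q,T)\in A\times U$ a *near pair* if $\|Q-T\|\le1$.

A simple construction illustrates the idea. Choose the point $T_0$ near the most remaining prototypes, bundle all near pairs involving those prototypes, remove them, and repeat. If $(Q,T)$ is in a bundle and $P$ is another of its prototypes, the path $P,T_0,Q,T$ gives $\|P-T\|\le3$.

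Algorithm 1 improves $3$ to $\sqrt3$ in two ways. It shrinks the set of prototypes until no relevant direction has a heavy cap. It also postpones pairs in which $T$ points away from that set. A prototype may now join several bundles, and we must bound how many.

Fix $\eta\le1/10$ with $1/\eta$ a positive integer, and fix $0<\gamma<1$. Put
$$b=4/\eta^2,\qquad \kappa=\eta\gamma^{b}.$$

**Algorithm 1: Bundle Construction**

Repeat the following while some near pair is unassigned.

1. Choose a *seed* $T_0\in U$ with the largest number of unassigned near pairs.
2. Divide $[0,1]$ into $1/\eta$ intervals of length $\eta$. Group the prototypes $Q$ of those pairs by the interval containing $\|Q-T_0\|^2$. Let $C$ be the largest group, and set $\mu=T_0$.
3. While some $T\in U$ with $\|T-T_0\|\le2$ makes
$$C'=\{P\in C:\langle P-\mu,\,T_0-T\rangle>\eta\}$$
larger than $\gamma|C|$, replace $C$ by $C'$ and $\mu$ by $\mu+\frac\eta4(T_0-T)$.
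4. Form a bundle from all unassigned near pairs $(Q,T)$ such that
$$Q\in C\quad\text{and}\quad\langle\mu-Q,\,T_0-T\rangle\le1+\eta.\tag{1}$$
Call the members of $C$ its *readers*.

**Theorem 3.1 (Properties of bundles).** *Algorithm 1 partitions the near pairs into bundles in time polynomial in $K$, $|U|$ and the dimension. Let $C(Q,T)$ be the reader set of the bundle containing $(Q,T)$.*

*(a) For every near pair $(Q,T)$, all but a $\gamma$ fraction of the prototypes $P\in C(Q,T)$ satisfy $\|P-T\|^2\le3+5\eta$.*

*(b) Every prototype is a reader of at most $b$ bundles.*

*(c) Every $T\in U$ satisfies*
$$\sum_{Q:\,(Q,T)\text{ near}}\frac1{|C(Q,T)|}\le\frac{H_K}{\kappa}.$$

**Proof.** Consider an update in Step 3, and write $z=T_0-T$. Every surviving prototype $P$ satisfies
$$\Big\|P-\mu-\frac\eta4z\Big\|^2
=\|P-\mu\|^2-\frac\eta2\langle P-\mu,z\rangle+\frac{\eta^2}{16}\|z\|^2
<\|P-\mu\|^2-\frac{\eta^2}4 .$$
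Initially $\|P-\mu\|\le1$, and $C$ never becomes empty. Hence there are at most $b$ updates. If the seed had $n_0$ unassigned pairs, then at Step 4
$$|C|\ge\kappa n_0,\qquad \|P-\mu\|\le1\quad\text{for all }P\in C.\tag{2}$$
The bundle contains $(Q,T_0)$ for each $Q\in C$. Every round therefore assigns a pair, which gives the running time.

(a) Let $(Q,T)$ be in the bundle. Both $T$ and $T_0$ are near $Q$, so $z=T_0-T$ has norm at most $2$. Expanding squares gives
$$\|P-T\|^2=\|Q-T\|^2+\big(\|P-T_0\|^2-\|Q-T_0\|^2\big)
+2\langle\mu-Q,z\rangle+2\langle P-\mu,z\rangle .$$
For $P\in C$, the first three terms are at most $1$, $\eta$ and $2(1+\eta)$, by nearness, Step 2 and (1). Since Step 3 has stopped, the last term is at most $2\eta$ for all but $\gamma|C|$ readers.

(b) Suppose that $Q$ reads $n$ bundles, with seeds $T_1,\dots,T_n$ and final centers $\mu_1,\dots,\mu_n$ in order of creation. For $k>j$, the near pair $(Q,T_k)$ was still unassigned after bundle $j$ was formed. It must have violated (1), so
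$$\langle\mu_j-Q,\;T_j-T_k\rangle>1+\eta .$$
Let $\bar T_j$ be the mean of $T_{j+1},\dots,T_n$. Averaging over $k>j$ and using $\|\mu_j-Q\|\le1$ gives $\|T_j-\bar T_j\|>1+\eta$.

Adding a point $x$ to $l$ points with mean $\bar x$ increases their sum of squared deviations from the mean by $\frac l{l+1}\|x-\bar x\|^2$. Add the seeds in reverse order, and let $\bar T$ be their overall mean. Then
$$n\ge\sum_j\|T_j-Q\|^2\ge\sum_j\|T_j-\bar T\|^2
=\sum_{j<n}\frac{n-j}{n-j+1}\|T_j-\bar T_j\|^2\ge(1+2\eta)(n-H_n).$$
Consequently $2\eta n\le(1+2\eta)H_n\le4\sqrt n$, and so $n\le4/\eta^2$.

(c) Order the near pairs of $T$ by the time of their assignment. Just before the $l$th pair from the end was assigned, $T$ had at least $l$ unassigned pairs, and so did that round's seed. By (2), this pair contributes at most $1/(\kappa l)$. Sum over $l\le K$. □

### 3.2 TSketch Search via Delegates

Given $\varepsilon>0$ and $0<\rho\le1/2$, we choose $\eta$ sufficiently small in terms of $\varepsilon$ and build the index in three steps.

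**Projections.** Draw independent Gaussian projections $G_1$ and $G_2$, with $d_1=O(\log(NK))$ and $d_2=O(\log K)$ rows. We use $G_1$ to compare distances and $G_2$ to address tables.

**Grids.** The *scales* are $r=1/4$ and $r=(1+\eta)^l$ for $0\le l\le\lceil\log_{1+\eta}\Phi\rceil$. There are $S=O(\log\Phi)$ of them. At scale $r$, put $R=(1+2\eta)r$ and take the grid of side $\eta r/\sqrt{d_2}$ in $\mathbb R^{d_2}$. Let $u_r(T)$ be the rounding of $G_2T$ to this grid, so that
$$\|u_r(T)-G_2T\|\le\eta r.$$
Let $U_r$ consist of the grid points within distance $R$ of some $G_2P$. Comparing the volume of a ball of radius $2r$ with that of a grid cube gives
$$|U_r|\le K\cdot O(1/\eta)^{d_2}=K^{O(1)}.$$

**Delegates.** Set
$$\gamma=\frac{\rho}{2bS},\qquad \sigma=\frac{\ln(4bSK^2)}{\gamma}.$$
At each scale, run Algorithm 1 on the projected prototypes and $U_r$, with $R$ as the unit of length. In a bundle with reader set $C$, make each reader a *delegate* independently with probability $\min(1,\sigma/|C|)$.

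Store the delegate list of every bundle. For each $u\in U_r$, also store a *routing list*. It contains those $Q$ for which $(Q,u)$ is a near pair and $Q$ is a delegate of the bundle containing that pair. The routing lists are kept in a search tree keyed by $(r,u)$.

Let $L=SK^{O(1)}$ bound the total number of lists. Truncate every list to length
$$x=\lceil6\sigma H_K/\kappa+\log(4KL)\rceil .$$

**Algorithm 2: TSketch Search**

① *Routing.* For every $T\in\mathcal T$ and every scale $r$, send $T$ to the prototypes on the routing list of $u_r(T)$, if that list exists.

② *Retaining.* Each prototype $Q$ keeps in its bucket the received subsequence minimizing $\|G_1(Q-T)\|$. Ties go to the earliest position.

③ *Sharing.* Each prototype $P$ inspects the buckets of all delegates of the bundles that it reads. It returns the subsequence minimizing $\|G_1(P-T)\|$, or the first subsequence of $X$ if these buckets are empty.

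**Theorem 3.2 (Worst-case recall).** *For every $\varepsilon>0$ there is a constant $a$ with the following property. For every $\mathcal P$ and $0<\rho\le1/2$, the index can be built in time polynomial in $K$, $m$, $\log N$ and $\log\Phi$. It gives a bucket scheme of width*
$$t\le(\rho^{-1}\log\Phi)^{a}\log^2K$$
*and search time $O(t(N+K)\log^2(NK))$. On every series satisfying the distance assumption of Section 2, its $(\sqrt3+\varepsilon)$-recall is at least $1-\rho$ with probability at least $1-1/K$.*

**Proof.** We exclude four events, each of probability at most $1/(4K)$.

*Step 1: distances are preserved.* Assume that $G_1$ preserves all distances between prototypes and subsequences within $1\pm\eta$. Define the *witness* $T(P)$ as the earliest subsequence in $\mathcal T$ minimizing $\|G_1(P-T)\|$.

The witnesses do not depend on $G_2$. We may therefore also assume that $G_2$ preserves all distances among the prototypes and witnesses within $1\pm\eta$. These are at most $2K$ points, so $O(\log K)$ rows suffice.

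Let $r(P)$ be the smallest scale that is at least $\|P-T(P)\|$. Then
$$r(P)\le\frac{(1+\eta)^2}{1-\eta}\operatorname{opt}(P)\ \text{ if }\operatorname{opt}(P)>0,
\qquad r(P)=\tfrac14\ \text{ otherwise}.\tag{3}$$
At $r=r(P)$ we have
$$\|G_2P-u_r(T(P))\|\le(1+\eta)r+\eta r=R.\tag{4}$$
Thus $(P,u_r(T(P)))$ is a near pair. Call $P$ a *resident* of the bundle containing it. Each prototype is a resident of exactly one bundle, and it is a reader of that bundle. Residence does not depend on the choice of delegates.

*Step 2: no list is truncated.* The length of each list is a sum of independent indicators. Its mean is at most $\sigma$ for a delegate list, and at most $\sigma H_K/\kappa$ for a routing list, by Theorem 3.1(c). Since $x$ is at least six times the mean, Chernoff's bound shows that the length exceeds $x$ with probability at most $2^{-x}\le1/(4KL)$. Take a union bound over the lists.

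*Step 3: popular bundles have a resident delegate.* By Theorem 3.1(b), the reader sets over all scales satisfy
$$\sum_{\text{bundles}}|C|\le bSK.\tag{5}$$
Call a bundle *popular* if it has at least $\gamma|C|$ residents. The probability that none of them is a delegate is at most $e^{-\gamma\sigma}=1/(4bSK^2)$. By (5) there are at most $bSK$ bundles, so we may assume that every popular bundle has a resident delegate.

*Step 4: counting the prototypes served.* Consider a popular bundle at scale $r$, with resident delegate $Q$. The witness $T(Q)$ is routed to $Q$. It is retained, because it is the earliest minimizer over all of $\mathcal T$. Every reader of the bundle therefore inspects it.

By Theorem 3.1(a), all but $\gamma|C|$ readers $P$ satisfy
$$\|P-T(Q)\|\le\frac{\sqrt{3+5\eta}\,R+\eta r}{1-\eta}.$$
Choosing the output by $G_1$ loses at most another factor $(1+\eta)/(1-\eta)$. Hence
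$$\|P-s(P)\|\le(\sqrt3+O(\eta))\,r,$$
with an absolute hidden constant.

Suppose that such a reader is a resident. If $\operatorname{opt}(P)>0$, then (3) shows that it is $(\sqrt3+\varepsilon)$-served for small enough $\eta$. If $\operatorname{opt}(P)=0$, its output distance is less than $1$ and hence is zero.

Thus a popular bundle has at most $\gamma|C|$ unserved residents. An unpopular bundle has fewer than $\gamma|C|$ residents altogether. By (5), at most $\gamma bSK\le\rho K$ prototypes are unserved.

*Time complexity analysis.* A subsequence is sent to at most $Sx$ buckets. A prototype reads at most $bSx$ buckets, each holding at most one subsequence. We can therefore take $t=bSx$, and substituting $\gamma$, $\sigma$ and $\kappa$ gives the stated bound.

The convolutions take $O(N\log^2(NK))$ time. Each of the at most $NS$ table lookups takes $O(\log^2(NK))$ time, and each comparison takes $O(d_1)$ time. Preprocessing is polynomial by Theorem 3.1 and the bound on $|U_r|$. □

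In particular, a served prototype receives its exact TSketch whenever every other subsequence is more than $\sqrt3+\varepsilon$ times as far away as its best match.

### 3.3 Serving Every Prototype over a Dataset

A training set contains many series to be searched with the same prototypes. In that setting, the sharing step can be replaced by a matrix product, and no prototype needs to be left out.

We use a theorem of Lotti and Romani [17]. For every $\varepsilon>0$ there is an integer $q$ such that a $K\times K$ matrix and a $K\times K^q$ matrix can be multiplied in $O(K^{q+1+\varepsilon})$ arithmetic operations.

**Theorem 3.3 (Full recall in amortized almost-linear time).** *For every $\varepsilon>0$ there is a constant $a$ with the following property. After polynomial preprocessing of $\mathcal P$, any $M$ series of length $N$ satisfying the distance assumption of Section 2 can be searched together in time*
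$$O\Big(\big(M(N+K^{1+\varepsilon})+K^{a}\big)\log^2(NK)\log\Phi\Big).$$
*For each series, with probability at least $1-1/K$, every prototype is $(1+\sqrt2+\varepsilon)$-served.*

**Proof.** Use the projections, scales and grids of Section 3.2. For each $u\in U_r$, consider the projected prototypes within distance $R$ of $u$. Choose a maximal subset whose pairwise distances exceed $\sqrt{2+\eta}\,R$, and call its members the *pivots* of $u$.

If the projected pivots are $y_1,\dots,y_n$, then
$$n(n-1)(2+\eta)R^2\le\sum_{i,j}\|y_i-y_j\|^2\le2n\sum_i\|y_i-u\|^2\le2n^2R^2.$$
Thus $u$ has at most $1+2/\eta$ pivots.

Define a $K\times K$ zero-one matrix $B_r$, independent of the series, by
$$B_r(P,Q)=1\iff\|G_2(P-Q)\|\le\sqrt{2+\eta}\,R.$$
For a given series and scale, a subsequence $T$ *marks* each pivot $Q$ of $u_r(T)$ for which $\|G_1(Q-T)\|\le(1+7\eta)r$. Every marked prototype stores one subsequence that marked it.

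A prototype $P$ chooses the smallest scale at which some marked $Q$ has $B_r(P,Q)=1$. It returns the subsequence stored by one such $Q$.

*Correctness.* For this series, assume the two distance-preservation events from Step 1 of the previous proof. They fail with total probability at most $1/(2K)$.

At $r=r(P)$, inequality (4) and maximality give a pivot $Q$ of $u_r(T(P))$ with $B_r(P,Q)=1$. Also $\|G_2(Q-T(P))\|\le(1+3\eta)r$, so
$$\|G_1(Q-T(P))\|\le\frac{(1+\eta)(1+3\eta)}{1-\eta}\,r\le(1+7\eta)r.$$
Hence $Q$ is marked, and $P$ chooses a scale at most $r(P)$. By the triangle inequality,
$$\|P-s(P)\|\le\frac{\sqrt{2+\eta}\,(1+2\eta)+1+7\eta}{1-\eta}\,r(P).$$
For small $\eta$, (3) gives the claimed factor. A zero optimum is handled as before.

*Finding the marked prototypes.* Put the indicator vectors of the marked sets of $K^q$ series in the columns of a matrix. Multiplying by $B_r$ counts, for every prototype and series, the suitable marked prototypes $Q$.

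To identify one, we use the random witness method of [20]. For each $l=0,\dots,\lceil\log K\rceil$, keep each index independently with probability $2^{-l}$. Two products give the number of surviving suitable indices and their sum. When the number is one, the sum identifies $Q$.

If there are $w\ge1$ suitable indices, the value of $l$ with $w\le2^l<2w$ succeeds with probability at least $1/(2e)$. After $O(\log K)$ repetitions, all $K$ searches for a given series succeed except with probability $1/(2K)$.

Each scale and each group of $K^q$ series thus needs $O(\log^2K)$ products. There are $\lceil M/K^q\rceil$ groups. Adding the costs of projection and marking gives the stated time, with $a=q+1+\varepsilon$. □

## 4 Optimality of the Factor √3

We first construct prototypes for which every factor below $\sqrt3$ forces the search to follow the edges of a sparse graph. We then show that buckets cannot supply enough of these edges.

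### 4.1 Hard Prototypes

For $f:\mathbb F_2^n\to\mathbb F_2$, let $\operatorname{rej}_d(f)$ be the fraction of $(d+1)$-dimensional affine subspaces on which $f$ sums to $1$. Let $\delta_d(f)$ be the relative Hamming distance from $f$ to the polynomials of degree at most $d$.

The optimal Reed–Muller testing theorem [8] gives an absolute constant $0<\varepsilon_0\le1$ such that, for all $d<n$ and all $f$,
$$\operatorname{rej}_d(f)\ge\varepsilon_0\min\{2^d\delta_d(f),1\}.\tag{6}$$

**Lemma 4.1.** *For every $1\le c<\sqrt3$ there is an integer $s$ such that the following holds for all large $n$. Put $\Delta=2^n$. There are sets $A,U$ of binary vectors of length $O(\log K)$, where $|A|=|U|=K$ and $n\le\log K\le n^s$, and a $\Delta$-regular bipartite graph between them, such that:*

*(a) any two points of $U$ have at most two common neighbors;*

*(b) every nonadjacent pair in $A\times U$ has Euclidean distance more than $c$ times that of every adjacent pair.*

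**Proof.** Let $J=\lceil6/\varepsilon_0\rceil$. Choose $s$ so large that $p=2^{-s}$ satisfies $3(1-Jp)>c^2$. In particular, $p<1/J$ and $s\ge3$.

Let $\mathcal C$ be the Reed–Muller code of degree $d=n-s-1$. Its words have even weight, its minimum distance is $2^{s+1}$, and its codimension is $\sum_{i=0}^s\binom ni$. Let $A$ and $U$ be its cosets of even and odd weight, respectively. Then
$$\log K=\sum_{i=1}^s\binom ni\in[n,n^s].$$

Join two cosets when they differ by the indicator of one point of $\mathbb F_2^n$. Since the minimum distance exceeds $4$, distinct sets of at most two points give distinct cosets. The graph is therefore $\Delta$-regular and satisfies (a).

Map the coset of $f$ to the binary vector of its sums over all affine subspaces of codimension $s$. This map is well defined and linear over $\mathbb F_2$, because words of $\mathcal C$ sum to zero on those subspaces. The relative Hamming distance between two images is $\operatorname{rej}_d(f)$, where $f$ represents the difference of the cosets.

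For a pair in $A\times U$, choose $f$ of minimum weight $j$. This weight is odd, and it equals $1$ exactly for adjacent pairs. A random subspace contains a given point with probability $p$, and two given points with probability at most $p^2$. There are three cases.

- If $j=1$, then $\operatorname{rej}_d(f)=p$.
- If $3\le j\le J$, consider the event that the subspace contains exactly one point of the support. This gives $\operatorname{rej}_d(f)\ge jp-j(j-1)p^2\ge3p(1-Jp)$.
- If $j>J$, then (6) gives $\operatorname{rej}_d(f)\ge\varepsilon_0\min\{jp/2,1\}\ge3p$.

Choose a constant $\xi>0$ with $3p(1-Jp)-\xi>c^2(p+\xi)$. By Hoeffding's inequality and a union bound over the $K$ odd cosets, some sample of $O(\log K)$ coordinates preserves all these relative distances within $\xi$. Keep only those coordinates.

Squared Euclidean distance equals Hamming distance for binary vectors, so (b) follows. Distinct vertices on one side have different neighborhoods, so by (b) their vectors are distinct. □

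### 4.2 Lower Bound on Width

**Theorem 4.2 (Recall vanishes below √3).** *For every $1\le c<\sqrt3$ there is $\delta>0$ with the following property. For infinitely many $K$, there are $K$ integer prototypes of length $O(\log K)$ such that every bucket scheme of width*
$$t\le2^{(\log K)^{\delta}}$$
*has expected $c$-recall $o(1)$ on some integer series. The series has length between $K$ and $O(K\log K)$, and all entries have size $O(\log K)$.*

**Proof.** Take the graph of Lemma 4.1 with $n$ a large multiple of $3$. Prefix every vector in $A\cup U$ with the marker $2m+1$, where $m=O(\log K)$ is the resulting length. The prototypes are the marked vectors of $A$.

Choose a random set $Y\subseteq U$ by including each point independently with probability $(\ln\Delta)/\Delta$. The series consists of $K$ zeros followed by the marked vectors of $Y$. Since $m=O(n^s)$,
$$\mathbb E|Y|=\frac{K\ln\Delta}{\Delta},\qquad \mathbb EN\le2K .$$

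A subsequence that does not begin with a marker is at distance at least $2m$ from every prototype. A subsequence that does is at distance at most $\sqrt m$. By Lemma 4.1(b), a prototype with a neighbor in $Y$ can therefore be $c$-served only if it is compared with such a neighbor. The expected number of prototypes with no neighbor in $Y$ is at most $K/\Delta$.

Condition on the reading lists, which are independent of $Y$. Let $Z_B$ be the set of prototypes reading bucket $B$, so that $\sum_B|Z_B|\le tK$. Write $\Gamma(T)$ for the neighborhood of $T$. The number of prototypes compared with a neighbor is at most
$$\sum_B\ \sum_{T\in Y\text{ placed in }B}|\Gamma(T)\cap Z_B|.\tag{7}$$
Put $h=\Delta^{2/3}$, an even integer. We divide the terms of (7) into three classes.

① *Terms with $|Z_B|>h^2/8$.* Each is at most $\Delta\le8\Delta^{-1/3}|Z_B|$, while the corresponding placement causes $|Z_B|$ comparisons. Their sum is thus at most $8\Delta^{-1/3}t(N+K)$. Its expectation is at most $24tK\Delta^{-1/3}$.

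② *Other terms smaller than $h$.* There are at most $t|Y|$ terms in (7). The expected contribution of this class is therefore at most $tK\Delta^{-1/3}\ln\Delta$.

③ *The remaining terms.* Fix a bucket with $|Z_B|\le h^2/8$. Call $T\in U$ *rich* for it if $|\Gamma(T)\cap Z_B|\ge h$. By Lemma 4.1(a), any $k$ rich points have at least
$$kh-2\binom k2\ge k(h-k)$$
neighbors in $Z_B$ altogether. Taking $k=h/2$ would contradict the size of $Z_B$. Hence the number $k$ of rich points is less than $h/2$, and the same inequality gives $k\le2|Z_B|/h$.

Richness does not depend on $Y$. Each rich point occurs with probability $(\ln\Delta)/\Delta$ and contributes at most $\Delta$. Summing over buckets bounds this class by $2tK\Delta^{-2/3}\ln\Delta$ in expectation.

Altogether, the expected $c$-recall is $O(t\Delta^{-1/3}\ln\Delta)$. Take $\delta=1/(2s)$. Then $t\le2^{\sqrt n}$ while $\Delta=2^n$, so this bound tends to zero. By averaging, some fixed series satisfies the same bound. □

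These instances have $\Phi=\operatorname{polylog}K$. Theorem 3.2 therefore achieves any fixed recall below $1$ on them, with polylogarithmic width, for every factor above $\sqrt3$.

## 5 Related Work

We discuss the closest search results first, and then the sources of our tools.

### 5.1 Best-Match and Nearest Neighbor Search

The problem and the route–populate–search architecture come from Zuo et al. [22]. Our guarantee concerns approximate matches on arbitrary data, whereas theirs concerns exact matches in a random model. We do not use their recall theorem.

Polynomial-size tables for approximate nearest neighbors are due to Indyk and Motwani [12] and to Kushilevitz, Ostrovsky and Rabani [15]. Our grids follow that approach, and the new ingredient is what they store. Such tables already handle our problem when $N$ is a sufficiently large power of $K$.

For $N\approx K$, data-dependent hashing [2, 4] has exponent $6/5$ at factor $\sqrt3$. The offline algebraic methods of [1] also have polynomial overhead. Unlike Theorem 3.2, these methods serve all prototypes and need no earlier preprocessing. Batch nearest neighbor search is also a primitive in recent spanner constructions [3].

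Rubinstein's conditional near-quadratic lower bound [19] concerns factors close to $1$ and does not conflict with our results. Bakshi et al. [5] approximate the *sum* of nearest neighbor distances in near-linear time, but do not give a constant-factor match for most points. Embeddings with slack [14] may fail on a fraction of all pairs, and that fraction can include every best-match pair.

### 5.2 Geometric and Coding Tools

The harmonic charging in Theorem 3.1(c) is the classical analysis of greedy set cover [9]. Shrinking a ball around a heavy cap is an idea from data-dependent hashing [4]. The constant $\sqrt3$ is suggested by Ball's Markov type inequality for three steps in Hilbert space [6], although our proof does not invoke it.

The pivot count is Rankin's bound [18]. Sketching sliding windows by convolution is due to Indyk, Koudas and Muthukrishnan [11]. Lemma 4.1 is an instance of the correspondence between locally testable codes and embeddable Cayley graphs developed by Gopalan, Vadhan and Zhou [10], following the short code of Barak et al. [7].

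## 6 Conclusion

After polynomial preprocessing of the prototypes, almost all TSketches can be approximated in near-linear time without any distributional assumption. For bucket schemes of polylogarithmic width, the threshold factor is exactly $\sqrt3$. On polynomially large datasets, all TSketches can be approximated within $1+\sqrt2+\varepsilon$ in almost-linear amortized time.

Two questions remain open. Can every prototype be served within a constant factor in near-linear time for a single series? Can an algorithm outside the bucket model achieve high recall in near-linear time with a factor below $\sqrt3$?
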